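# Doubly Exponential Lower Bounds for Data Subsampling with Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy subsampling builds a training set by repeatedly adding the point that is predicted to lower a target loss the most. Raj, Musco, Mackey and Fusi proposed an influence-function version of this rule as a faster alternative to random sampling. We determine how far it can fall behind for quadratic losses. In dimension $d$ and with condition number $\kappa$, greedy selection attains the $O(1/n)$ excess loss of random sampling uniformly over datasets. However, the best constant is $\exp(\kappa^{\Theta(d)})$, against at most $\kappa$ for random sampling. Even in ridge regression with bounded data and a random initial sample, the excess loss can remain of order $n^{-0.01}$ for $\exp(\exp(\Omega(d)))$ steps. Both lower bounds persist when every influence estimate is replaced by exact retraining.

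## 1 Introduction

When training on a full dataset is expensive, one trains on a subsample. For smooth, strongly convex losses, a uniform subsample of size $n$ has expected excess loss $O(1/n)$, with no explicit dependence on the dimension. Raj et al. [1] aim to beat this baseline by growing the subsample greedily. Their exact rule retrains the model for every candidate and keeps the best one. Their practical rule predicts the result of retraining with an influence function [2].

A greedy step is at least as good as a random step from the same subsample, up to second order terms. But each selected point also changes the Hessian, and hence the effect of every later point. We ask what guarantee survives over many steps. We take the setting most favorable to the method: the losses are quadratic, and the objective is the full training loss, known exactly.

**Our Contributions.**

- We construct ridge regression datasets on which greedy selection converges at an arbitrarily slow polynomial rate for $\exp(\exp(\Omega(d)))$ steps. The condition number does not grow with $d$, and the initial sample is random (Theorem 5).
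- For general quadratic losses we extend the delay to $\exp(\kappa^{\Omega(d)})$ steps (Theorem 7). The example also shows that the multi-step comparison with random sampling in [1] cannot hold with a uniform constant.
- We prove that no longer delay is possible, up to the constant in the top exponent (Theorem 8 and Corollary 9).

### 1.1 Related Work

When all points have the same Hessian, the influence rule is herding [3]. Herding is a Frank–Wolfe method and has dimension-free guarantees [4]. Harks [5] bounds related greedy dynamics for a fixed scoring operator, with constants that depend on the candidate set. Here the operator is built from the selected points, and our upper bound is uniform over candidate sets. Borsos et al. [6] use the same influence score with reoptimized weights. They obtain an $O(1/n)$ rate when the objective is smooth and convex in the weights.

The closest negative results show that greedy rules can miss the best subset of a given size. This is known for deleting influential points [7, 8, 9] and for Bayesian linear design [10]. Kolossov et al. [11] find settings in which influence-based sampling is suboptimal. Inane et al. [12] prove a lower bound caused by limited validation data. The quality of the best subset is studied in [13, 14]. We know of no earlier bound on the dimension dependence of the worst-case rate of iterated greedy selection.

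Three of our ingredients have precedents. Livshitz and Temlyakov [15] build hard inputs for greedy approximation along a prescribed trajectory. Nemirovski et al. [16] show that steps of size $c/n$ with $c$ too small give slow polynomial rates, and in our examples the selected Hessians have this effect. Our rotating curves are the random Fourier features of Rahimi and Recht [17].

## 2 Background and Notation

### 2.1 The Subset Selection Problem

A dataset $Z$ is a multiset of $N$ points with losses
$$\ell(z,\theta)=\tfrac12\theta^\top A_z\theta-b_z^\top\theta+\text{const},\qquad\theta\in\mathbb R^d .$$
The objective is $R(\theta)=\frac1N\sum_{z\in Z}\ell(z,\theta)$, with minimizer $\theta^\star$. Starting from an initial sample $z_1,\dots,z_M$ with $M\ge1$, points are added one at a time without replacement. We write
$$S_n=\sum_{i\le n}A_{z_i},\quad B_n=\sum_{i\le n}b_{z_i},\quad H_n=\frac{S_n}n,\quad\theta_n=S_n^{-1}B_n,\quad\mathcal E_n=R(\theta_n)-R(\theta^\star).$$

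### 2.2 Influence Functions and Greedy Rules

The influence of a candidate $z$ is
$$I_n(z)=v_n^\top\nabla\ell(z,\theta_n),\qquad v_n=H_n^{-1}\nabla R(\theta_n).$$
The *influence rule* adds a remaining point that maximizes $I_n$. The *exact rule* adds one that minimizes $R(\theta_{n+1})$. These are Algorithms 2 and 1 of [1], with batch size one and no random steps.

### 2.3 Assumptions

**Assumption 1.** Every point has $I\preceq A_z\preceq\kappa I$. Moreover, $\|\nabla\ell(z,\theta)\|\le G$ for all $z$ and all $\theta$ in a ball $\Theta$ that contains the minimizer of every subsample.

This implies the four assumptions of [1] on $\Theta$. Ridge regression has
$$\ell((x,y),\theta)=\tfrac12(x^\top\theta-y)^2+\tfrac12\|\theta\|^2 .$$
If $\|x\|^2\le\kappa-1$ and $|y|\le1$, it satisfies Assumption 1 with $\Theta$ the unit ball and $G=2\kappa$.

## 3 First Order Approximation and the Random Baseline

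We begin with three elementary facts, proved in Appendix A.

**Lemma 2.** Let $p=(H_n+A_z/n)^{-1}\nabla\ell(z,\theta_n)$. Adding $z$ gives the model $\theta_n-p/n$, and for any quadratic objective $R$,
$$R(\theta_n-p/n)=R(\theta_n)-\frac{I_n(z)}n+\frac{\Psi_n(z)}{n^2},\qquad\Psi_n(z)=v_n^\top A_zp+\tfrac12p^\top(\nabla^2R)p .$$
For the training loss under Assumption 1, $|\Psi_n(z)|\le\frac32\kappa G^2$.

**Lemma 3.** Under Assumption 1, extending any initial sample uniformly at random gives
$$\mathbb E\,\mathcal E_n\le\frac{\kappa G^2}2\Big(\frac{M^2}{n^2}+\frac1n\Big)\le\kappa\,\frac{MG^2}n .$$

**Lemma 4.** Let $Z$ consist of a fixed multiset $Z_0$ and $j$ copies of a fixed multiset $Z_1$, and let $R_1$ be the average loss over $Z_1$. Fix an initial sample. Suppose that, with $R_1$ in place of $R$, a greedy rule strictly prefers $z_{M+1},\dots,z_{n_*}\in Z_0$ in this order. Then for all large $j$ it makes the same choices with $R$. Moreover, $\mathcal E_n\to R_1(\theta_n)-\min R_1$ as $j\to\infty$, for each $M\le n\le n_*$.

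## 4 Lower Bounds for Local Greedy Selection

### 4.1 Ridge Regression

**Theorem 5.** For every $\alpha\in(0,\frac12)$ there are constants $\kappa$, $d_0$ and $c>0$ with the following property. Fix either greedy rule, $M\ge1$, $\delta\in(0,1)$ and $d\ge d_0$. There is a ridge regression dataset in $\mathbb R^d$, with $\|x\|^2\le\kappa-1$ and $|y|\le1$, such that with probability at least $1-\delta$ over a uniformly random initial sample of size $M$,
$$\mathcal E_n\ge c'n^{-2\alpha}\qquad\text{for all }M\le n\le\exp(\exp(cd)).$$
Here $c'>0$ depends only on $\alpha$, $M$ and $\delta$.

The proof is in Appendix B. The hard points lie along a curve $u$ on the unit sphere. Up to scaling, the $i$th has feature $u(\omega\ln i)$, for a small $\omega$, and label $i^{-\alpha}$. The optimal model is close to zero, so later points have more accurate labels.

Because the features drift while the labels fall, the fitted model acquires a slope along the tangent of the curve. A point much further along would increase this slope. The subsample has little curvature in the tangent direction, so this harm outweighs the benefit of a better label. The rule therefore takes the very next point, and the situation repeats. In dimension $d$, the curve can run for a length $\exp(\Omega(d))$ while staying almost orthogonal to its distant past.

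### 4.2 General Quadratic Losses

The dependence on $\kappa$ comes from the following family of matrices. Let $e$ be the first coordinate vector.

**Lemma 6.** Let $k\ge10^6$, let $r\ge1$ be an integer, and put $T=(\sqrt k/500)^r$. There is a smooth family of symmetric matrices $H(t)$ of order $2r+2$ such that $H(t)$ and $H(t)+H'(t)$ have eigenvalues in $[1/24,10k]$, and
$$e^\top H(t)^{-1}\big(H(s)+H'(s)\big)e\le0\qquad\text{whenever }0\le s-t\le T .$$

Think of $H(\ln n)$ as the current Hessian and of $H+H'$ as the Hessian of a later point. If the current error is along $e$, the lemma says that the later point has nonpositive influence even when its own minimizer is exactly $\theta^\star$.

**Theorem 7.** Let $\alpha\in(0,1)$, $\kappa\ge10^9/\alpha$, $d\ge4$ and $M\ge\kappa^2$. There are a dataset satisfying Assumption 1 with $G=4\kappa^2$ and an initial sample of size $M$ on which both greedy rules have
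$$\mathcal E_n\ge\frac14\Big(\frac Mn\Big)^{2\alpha}\qquad\text{for all }M\le n\le M\exp\Big((10^{-9}\alpha\kappa)^{(d-3)/4}\Big).$$
Each point added in this range has at least three times the mean influence of the remaining points.

Both results are proved in Appendix C.

**Remark 1.** Repeating every point $m$ times gives the same sequence of models for the influence rule with batch size $m$.

**Remark 2.** The main theorem in Section 5 of [1] implies that the greedy loss exceeds the expected random loss by at most $\tilde G/M$, for a constant $\tilde G$. This fails if $\tilde G$ depends only on $\kappa$, $G$ and $d$.

To see this, take $\alpha=\frac14$ and fix $\kappa$. Choose an integer $\Lambda$ with $\Lambda^{3/2}\ge4\kappa G^2$, and $d$ so large that Theorem 7 covers $n=\Lambda M$. By Lemma 3, the gap at that time is at least $\frac18\Lambda^{-1/2}-O(1/M)$, which does not vanish as $M\to\infty$. The proof in [1] derives an estimate for subsamples that differ in one step, and then applies it to subsamples that differ in many. Our example does not affect its two-step lemma.

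## 5 A Matching Upper Bound

Both constructions keep moving to new directions, and this is necessary. Suppose the directions of the error and of $v_n$ nearly recur at a later time, when the error is much smaller. Then the points selected in between already had large average influence at the earlier time, so the earlier step was fast. Counting directions gives the next result, proved in Appendix D.

**Theorem 8.** Under Assumption 1, both greedy rules satisfy, for every initial sample and all $M\le n\le N$,
$$\mathcal E_n\le9\kappa^2\exp\big(7\kappa(621\kappa)^d\big)\,\frac{MG^2}n .$$

In particular, the horizon in Theorem 5 is optimal up to the value of $c$.

For either rule, let $\Gamma(\kappa,d)$ be the least constant such that $\mathcal E_n\le\Gamma MG^2/n$ always holds under Assumption 1. By Lemma 3, the corresponding constant for random sampling is at most $\kappa$.

**Corollary 9.** For all $d\ge4$ and all $\kappa$ above an absolute constant,
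$$\ln\ln\Gamma(\kappa,d)=\Theta(d\ln\kappa).$$

## 6 Conclusion and Future Work

For quadratic losses, greedy selection always reaches the rate of random sampling, but it can take doubly exponentially many steps to do so. More accurate influence estimates do not help, since exact retraining has the same delay.

These are worst-case results, with large constants and datasets larger than the stated horizons. Three questions remain open: the constant in Corollary 9, whether ridge regression alone attains $\exp(\kappa^{\Omega(d)})$, and how much the random steps of the $\epsilon$-greedy variant in [1] shorten the delay.

# Appendix

## A First Order Approximation and the Random Baseline

**Proof of Lemma 2.** Write $g=\nabla\ell(z,\theta_n)$. The new model is $\theta_n-(S_n+A_z)^{-1}g=\theta_n-p/n$. Expand $R$ and use
$$\nabla R(\theta_n)^\top p=v_n^\top H_np=v_n^\top g-v_n^\top A_zp/n .$$
The bound follows from $\|v_n\|\le G$ and $\|p\|\le G$. ∎

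**Proof of Lemma 3.** Let $D_n=\sum_{i\le n}\nabla\ell(z_i,\theta^\star)$. Then $\theta_n-\theta^\star=-S_n^{-1}D_n$, so $\mathcal E_n\le\kappa\|D_n\|^2/(2n^2)$. The gradients at $\theta^\star$ sum to zero over $Z$. Hence $\mathbb ED_n=\frac{N-n}{N-M}D_M$, which has norm at most $MG$. Under sampling without replacement, the total variance of $D_n$ is at most $(n-M)G^2$. ∎

**Proof of Lemma 4.** The coefficients of $R$ converge to those of $R_1$. The choices are determined by finitely many strict inequalities, each continuous in these coefficients. The minimum of $R$ is also continuous in them. ∎

## B Ridge Regression

Fix $\alpha$ and put
$$\phi=\frac1{1-\alpha},\qquad a=\phi-1=\alpha\phi,\qquad\zeta=\sqrt\alpha\,\phi,\qquad\omega=\frac1{\zeta k}.$$
Here $k=\kappa-1$ is a large constant depending only on $\alpha$. In particular, $\omega\le1$. In this appendix $O(\cdot)$ hides constants that depend only on $\alpha$, and for vectors and matrices it refers to the norm.

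A ridge point has influence
$$v_n^\top\theta_n+(v_n^\top x)(x^\top\theta_n-y).$$
We call the second term its *score*. Multiplying all labels by a positive constant rescales every model and changes no choice.

### B.1 The curve

**Lemma 10.** There are $c_1>0$ and $r_0$, depending only on $k$, such that for every $r\ge r_0$ some smooth curve $u:\mathbb R\to\mathbb R^{2r}$ has the following properties.

1. $\|u\|=1$, $\big|\|u'\|^2-1\big|\le1/k$ and $\|u''\|\le3$.
2. $C(s)=u(t)^\top u(t+s)$ does not depend on $t$.
3. For $0\le s\le e^{c_1r}$, both $|C(s)-\operatorname{sech}s|$ and $|C'(s)+\operatorname{sech}s\tanh s|$ are at most $1/k$.

**Proof.** Draw $\xi_1,\dots,\xi_r$ independently from the density $\frac12\operatorname{sech}(\pi\xi/2)$. Its characteristic function is $\operatorname{sech}s$, so $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=5$. Let
$$u(t)=r^{-1/2}(\cos\xi_jt,\ \sin\xi_jt)_{j\le r}.$$
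Then $C(s)=\frac1r\sum_j\cos\xi_js$. By the law of large numbers, property 1 holds with probability tending to one.

The variables $\cos\xi s$ and $\xi\sin\xi s$ are subexponential, uniformly in $s$. By Bernstein's inequality, there is $c_1=c_1(k)>0$ such that, for each fixed $s$, both errors in property 3 are at most $1/(2k)$ except with probability $4e^{-2c_1r}$. Under property 1 both errors are 3-Lipschitz in $s$. A union bound over a grid of spacing $1/(6k)$ completes the proof. ∎

### B.2 Greedy selection follows the curve

Let $n_*=\lfloor\exp(e^{c_1r})\rfloor$, and define
$$u_i=u(\omega\ln i),\qquad x_i=\sqrt k\,u_i,\qquad y_i=\sqrt k\,i^{-\alpha}.$$

**Lemma 11.** Let the objective be $\frac12\|\theta\|^2$. Suppose that at a time $n<n_*$ we have $S_n\succeq nI$ and
$$S_n=nI+\sum_{i\le n}x_ix_i^\top+O(n/k),\qquad B_n=\sum_{i\le n}y_ix_i .\tag{1}$$
Let the candidates be $(x_i,y_i)$ for $n<i\le n_*$, together with the null point $(0,0)$. If $k\ge k_0(\alpha)$ and $n\ge n_1(\alpha,k)$, then both rules strictly prefer $(x_{n+1},y_{n+1})$. Moreover, $\|\theta_n\|\ge n^{-\alpha}/2$.

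**Proof.** Multiply all labels by $n^\alpha$. Write $\theta$, $v$ and $H$ for the resulting $\theta_n$, $v_n$ and $H_n$.

*Step 1: the current model.* For $i\le n$ let $t_i=\ln(n/i)$, and let $\langle\cdot\rangle$ denote the average over $i\le n$. For $j\in\{0,1,2\}$, the averages $\langle t^j\rangle$ and $\langle t^je^{\alpha t}\rangle$ are right Riemann sums of nonincreasing functions on $(0,1]$. They are bounded by the integrals $j!$ and $j!\,\phi^{j+1}$, and converge to them. Hence, as $n\to\infty$,
$$\langle t\rangle\to1,\qquad\phi_n:=\langle e^{\alpha t}\rangle\to\phi,\qquad\zeta_n:=\frac{\langle te^{\alpha t}\rangle-\langle t\rangle\phi_n}{\zeta}\to\frac{\phi^2-\phi}{\zeta}=\zeta .$$

Put $\dot u=u'(\omega\ln n)$, which is orthogonal to $u_n$, and put $\bar u=\langle u_i\rangle$. Taylor's theorem gives
$$u_i=u_n-\omega t_i\dot u+O(t_i^2/k^2).$$
Since $\|u_i-u_n\|=O(t_i/k)$, the covariance matrix of the $u_i$ has trace $1-\|\bar u\|^2=O(k^{-2})$. So (1) becomes
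$$H=I+k\bar u\bar u^\top+O(1/k),\qquad H\theta=k\phi_n\bar u-\zeta_n\dot u+O(1/k).$$

We have $H\bar u=(1+k)\bar u+O(1/k)$ and $\|H^{-1}\|\le1$. Therefore $kH^{-1}\bar u=u_n+O(1/k)$. Also $H\dot u=\dot u+k(\bar u^\top\dot u)\bar u+O(1/k)$ with $k\bar u^\top\dot u=O(1)$, so $H^{-1}\dot u=\dot u+O(1/k)$. Using $v=H^{-1}\theta$ and $k\bar u^\top v=(kH^{-1}\bar u)^\top\theta$, we obtain
$$\theta=\phi_nu_n-\zeta_n\dot u+O(1/k),\qquad v=-\zeta_n\dot u+O(1/k),\qquad k\bar u^\top v=\phi_n+O(1/k).\tag{2}$$
As $\phi_n\ge1$, this proves the bound on $\|\theta_n\|$.

Let $U(s)=u(\omega\ln n+s)$. The candidate $i=ne^h$ has score $P(h)=V(h)W(h)$, where
$$V(h)=k\,v^\top U(\omega h),\qquad W(h)=\theta^\top U(\omega h)-e^{-\alpha h}.$$

*Step 2: nearby candidates.* From (2) and $u_n-\bar u=\omega\langle t\rangle\dot u+O(k^{-2})$,
$$V(0)=\phi_n-\langle t\rangle\zeta_n/\zeta+O(1/k),\qquad V'(h)=-\zeta_n/\zeta+O(1/k+\omega h),$$
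$$W(h)=\phi_n-e^{-\alpha h}+O(1/k+\omega h),\qquad W'(h)=\alpha e^{-\alpha h}+O(1/k).$$
Since $-a+a\alpha=-\alpha$, we can fix $\tau\in(0,a/4)$ with
$$-(1-\tau)(a-\tau)+(a+\tau)(\alpha+\tau)\le-\alpha/2 .$$
There is $s_0=s_0(\alpha)>0$ such that, for large $k$ and $n$ and for $0\le\omega h\le s_0$,
$$|V(0)-a|\le\tau,\qquad|V'(h)+1|\le\tau,\qquad W(h)\ge a-\tau,\qquad W'(h)\le\alpha+\tau .$$
In this range $V$ is decreasing. On the initial interval where $V\ge0$ we have $P'\le-\alpha/2$, and afterwards $P<0$. For large $n$, the next point $h_1=\ln(1+1/n)$ lies in the initial interval and has $P(h_1)\ge a^2/2$.

*Step 3: distant candidates.* Every other candidate has $s=\omega h\in[s_0,e^{c_1r}]$. Here $e^{-\alpha h}=O(1/k)$. We have $u_n^\top U(s)=C(s)$ and $\dot u^\top U(s)=-C'(s)$. So (2) and Lemma 10 give
$$V=-k\zeta_n\operatorname{sech}s\tanh s+O(1),\qquad W=(\phi_n-\zeta_n\tanh s)\operatorname{sech}s+O(1/k).$$
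Since $\zeta<\phi$ and $s\ge s_0$, there are $c_2,c_3>0$ depending only on $\alpha$ such that
$$P\le-c_2k\operatorname{sech}^2s+c_3\operatorname{sech}s+\frac{c_3}k\le\frac1k\Big(\frac{c_3^2}{4c_2}+c_3\Big).$$
This is at most $a^2/4$ for large $k$.

Steps 2 and 3 give a constant $c_4=c_4(\alpha)>0$ such that, for every candidate $h>h_1$,
$$P(h_1)\ge c_4,\qquad P(h_1)-P(h)\ge c_4\min(h-h_1,1).\tag{3}$$
The null point has score zero. So the influence rule strictly prefers the next point.

*Step 4: the exact rule.* The Hessian and gradient of the candidate $h$, and their derivatives in $h$, are bounded in terms of $\alpha$ and $k$. Thus the remainder $\Psi_n$ of Lemma 2 is bounded and Lipschitz in $h$, with constants depending only on $\alpha$ and $k$. It is also bounded at the null point. The exact rule maximizes the score minus $\Psi_n/n$. By (3), it makes the same strict choice once $n$ is large. ∎

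### B.3 Proof of Theorem 5

It remains to reach the state (1) from a random initial sample. Let $r=\lfloor(d-1)/2\rfloor$, and let $e_0$ be a unit vector orthogonal to the space of the curve. Fix an integer $n_0\ge\max(n_1,k^2(M+3))$. Let $\hat u$ be the unit vector along $\sum_{i\le n_0}u_i$.

*The dataset.* Let $Q=\lceil2M/\delta\rceil$. The multiset $Z_1$ contains $Q$ copies of $(e_0,1)$ and one copy of $(e_0,-Q)$. Its average loss is
$$R_1(\theta)=\tfrac12\|\theta\|^2+\tfrac12(e_0^\top\theta)^2+\text{const}.$$
With enough copies of $Z_1$, the initial sample consists of $M$ copies of $(e_0,1)$ with probability at least $1-\delta$. We condition on this event. By Lemma 4, we may use $R_1$ as the objective.

Set $Y=2Q$ for the influence rule and $Y=2M/3$ for the exact rule. For small $\varepsilon,\beta\in(0,1)$, let $\lambda_i=\beta(2Y-M)\varepsilon^{i-M-2}$. The multiset $Z_0$ consists of the following points.

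- $z_{M+1}=(e_0-\beta\hat u,\,-Y)$ and $z_{M+2}=(e_0+\beta\hat u,\,Y-M)$.
- For $M+3\le i<n_0$, the point $z_i$ has feature $\sqrt k\,\hat u$ and the label that makes $B_i=\lambda_i\hat u$.
- The point $z_{n_0}$ has a unit feature orthogonal to $e_0$ and a label, chosen so that $B_{n_0}=\lambda_{n_0}\sum_{i\le n_0}y_ix_i$.
- For $n_0<i\le n_*$, $z_i=(x_i,\lambda_{n_0}y_i)$.

We check that each point is strictly preferred once its predecessors have been selected.

After $z_{M+2}$ we have $B_{M+2}=\lambda_{M+2}\hat u$, and the cross terms between $e_0$ and $\hat u$ in $S_{M+2}$ cancel. From then on $\theta_n$ and $v_n$ are orthogonal to $e_0$. A point of $Z_1$ has score zero, and under the exact rule it does no better than a null point. So we may then drop the coordinate $e_0$ and treat $Z_1$ as null points.

*Times $n\ge n_0$.* The covariance bound in Step 1 gives
$$\sum_{i\le n_0}x_ix_i^\top=n_0k\,\hat u\hat u^\top+O(n_0/k).$$
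The features actually selected contribute $n_0k\,\hat u\hat u^\top+O(k(M+3))$, and $k(M+3)\le n_0/k$. Thus (1) holds up to the label scale $\lambda_{n_0}$, and Lemma 11 applies.

*Times $M+2\le n<n_0$.* Here $B_n=\lambda_n\hat u$ and $S_n\hat u=s_n\hat u$, with $n\le s_n\le\kappa n$. Divide the labels by $\lambda_n$ and let $\varepsilon\to0$. The next point $(x,y)$ has $yx\to-\hat u$, while all later labels tend to zero.

For the exact rule, the next point gives the limiting model $0$. Every other candidate gives a limiting model of norm at least $1/(\kappa(n+1))$.

For the influence rule, the limiting scores have a common positive factor. Apart from it, they equal $\|x\|^2+s_n$ for the next point and are at most $k$ for the others. Either $\|x\|^2=k$, or $n=n_0-1$ and $s_n>k$. So the next point wins in both cases.

These limits are uniform in $d$ and $\beta$. We can therefore fix $\varepsilon$ independently of both.

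*The first two steps.* Let $\beta\to0$. The points after $z_{M+2}$ are orthogonal to $e_0$ and their labels tend to zero. In the limit they have score zero and leave $B_n$ unchanged. The other candidates have feature $e_0$ and labels $1$, $-Q$, $-Y$ and $Y-M$.

For the influence rule, $\theta_M=e_0/2$, so the most negative label $-Y$ wins. Then $e_0^\top\theta_{M+1}<0$, so the largest label $Y-M$ wins.

For the exact rule, a label $y$ gives $\|\theta_{M+1}\|=|M+y|/(2M+2)$, and an orthogonal point gives $M/(2M+1)$. So $y=-2M/3$ wins. Then only the label $Y-M=-M/3$ gives the model $0$.

All these comparisons are strict, and the limits are uniform in $d$. We can therefore fix $\beta$ independently of $d$.

*Conclusion.* For $n<n_0$, the norm $\|\theta_n\|\ge\|B_n\|/(\kappa n)$ is bounded below independently of $d$. For $n_0\le n\le n_*$, equation (2) gives $\|\theta_n\|\ge\lambda_{n_0}n^{-\alpha}/2$. Apply Lemma 4. Finally, divide all labels by their largest magnitude, which is bounded independently of $d$. ∎

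## C General Quadratic Losses

### C.1 Proof of Lemma 6

*Step 1: frequencies.* Let $\nu=\sqrt{2/k}$. We find $\xi_1,\dots,\xi_r\in[\nu,2\nu]$ such that $\psi(h)=\frac kr\sum_j(1-\cos\xi_jh)$ satisfies
$$\psi+2\psi'+\psi''\ge1\quad\text{on }[0,T].\tag{4}$$
For any such frequencies, $|\psi''|\le8$. Cauchy–Schwarz and $\sin^2\le2(1-\cos)$ give $|\psi'|\le4\sqrt\psi$, so $\sqrt\psi$ is 2-Lipschitz.

For $0\le h\le1/(2\nu)$, we have $\psi,\psi'\ge0$ and $\psi''\ge2\cos1>1$. For larger $h$ it suffices to have $\sqrt\psi\ge9$, since then $\psi-8\sqrt\psi-8\ge1$.

Draw the $\xi_j$ independently and uniformly. For $h\ge1/(2\nu)$, the angle $\xi_jh$ modulo $2\pi$ has density at most 2. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$,
$$\mathbb E\exp\Big(-\frac k{121}(1-\cos\xi_jh)\Big)\le2\int_{\mathbb R}\exp\Big(-\frac{2kx^2}{121\pi^2}\Big)dx\le\frac{87}{\sqrt k}.$$
Markov's inequality gives $\Pr[\psi(h)\le121]\le(237/\sqrt k)^r$.

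Apply this at the points $1/(2\nu)+i$, for integers $0\le i\le T$. There are at most $2T$ of them, so the total failure probability is at most $2(237/500)^r<1$. Hence some choice has $\sqrt\psi\ge11$ at all these points. By the Lipschitz bound, $\sqrt\psi\ge9$ on $[1/(2\nu),T]$. This proves (4).

*Step 2: the matrices.* Let
$$\gamma(t)=r^{-1/2}(\cos\xi_jt,\ \sin\xi_jt)_{j\le r},\qquad c(t)=\gamma(t)-\gamma'(t).$$
Then $\|\gamma\|=1$, $\gamma^\top c=1$, $\|\gamma'\|^2\le8/k$, $\|c\|^2\le2$ and $\|c'\|^2\le16/k$.

For $\theta=(\theta^{(1)},\theta^{(2)},\vartheta)\in\mathbb R\times\mathbb R\times\mathbb R^{2r}$, set
$$p=\theta^{(1)}+2\theta^{(2)}+\gamma^\top\vartheta,\qquad q=\vartheta+\theta^{(2)}c .$$
Define $H(t)$ by its quadratic form
$$F=\theta^\top H(t)\theta=(\theta^{(1)})^2+kp^2+128\|q\|^2 .$$
Both $p$ and $q$ vanish at $\theta=(1,-1,c(t))$, so $H(t)^{-1}e=(1,-1,c(t))$. Also $H(s)e=e+k(1,2,\gamma(s))$. Therefore
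$$e^\top H(t)^{-1}H(s)e=1+k\big(c(t)^\top\gamma(s)-1\big)=1-\psi(s-t)-\psi'(s-t).$$
Adding the derivative in $s$ and using (4) gives the required inequality.

*Step 3: eigenvalues.* Since $\theta^{(2)}=p-\theta^{(1)}-\gamma^\top q$, Cauchy–Schwarz gives $(\theta^{(2)})^2\le2F$. Then $\|\vartheta\|\le\|q\|+\sqrt2\,|\theta^{(2)}|\le3\sqrt F$. It follows that
$$\|\theta\|^2/12\le F\le(6k+385)\|\theta\|^2 .$$
Differentiating in $t$ at fixed $\theta$ gives
$$\partial_tF=2kp\,\big(q^\top\gamma'+\theta^{(2)}\|\gamma'\|^2\big)+256\,\theta^{(2)}q^\top c' .$$
The three terms are at most $F/4$, $23F/\sqrt k$ and $128F/\sqrt k$ in absolute value. Thus $\frac12H\preceq H+H'\preceq\frac32H$, and the eigenvalue bounds follow. ∎

### C.2 Proof of Theorem 7

Apply Lemma 6 with $k=\alpha\kappa/960$ and $r=\lfloor d/2\rfloor-1$. Then $T\ge(10^{-9}\alpha\kappa)^{(d-3)/4}$. If $d$ is odd, give every point curvature one and no linear term in the unused coordinate, which we then ignore. Let $n_*=\lfloor M\exp T\rfloor$.

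*The dataset.* For $M\le n\le n_*$, prescribe
$$S_n=\frac{96}\alpha\,nH(\ln n),\qquad B_n=f_nS_ne,\qquad f_n=\prod_{i=M+1}^n\Big(1+\frac\alpha i\Big)^{-1}\ge\Big(\frac Mn\Big)^\alpha .$$
The decrements $\eta_i=f_{i-1}-f_i=\alpha f_i/i$ are strictly decreasing.

The initial sample consists of $M$ copies of $(A,b)=(S_M/M,B_M/M)$. For $M<i\le n_*$, the point $z_i$ has
$$A_i=S_i-S_{i-1}=\frac{96}\alpha\int_{i-1}^i(H+H')(\ln x)\,dx,$$
$$b_i=B_i-B_{i-1}=f_{i-1}A_ie-\eta_iS_ie=f_iA_ie-\eta_iS_{i-1}e .$$
These points form $Z_0$. Their Hessians have eigenvalues in $[4/\alpha,\kappa]$, and their linear terms have norm less than $2\kappa$.

Let $Z_1$ be the null point, with loss $\frac12\|\theta\|^2$. Assumption 1 holds on the ball of radius $2\kappa$ with $G=4\kappa^2$. By Lemma 4, it suffices to show that both rules strictly prefer the $z_i$ in order under the objective $\frac12\|\theta\|^2$. Then $\theta_n=f_ne$ and $\mathcal E_n\to f_n^2/2$.

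Suppose $z_1,\dots,z_n$ have been selected, with $n<n_*$. Put $w=S_n^{-1}e$ and $\chi_i=w^\top S_ie$. Lemma 6 gives $w^\top A_ie\le0$ for all $i>n$, so
$$1=\chi_n\ge\chi_{n+1}\ge\chi_{n+2}\ge\cdots .$$
Also $\chi_{n+1}\ge1-\kappa/n\ge0.99$.

*The influence rule.* Influences are proportional to $w^\top\nabla\ell(z,\theta_n)$. For $i>n$,
$$w^\top\nabla\ell(z_i,\theta_n)=(f_n-f_{i-1})\,w^\top A_ie+\eta_i\chi_i\le\eta_i\chi_{n+1},$$
with equality at $i=n+1$. So $z_{n+1}$ strictly beats every later point.

The null point has value $f_nw^\top e$. Since $\eta_{n+1}=\alpha f_n/(n+1+\alpha)$,
$$0<f_nw^\top e\le\frac{\alpha f_n}{4n}\le0.26\,\eta_{n+1}.\tag{5}$$
So $z_{n+1}$ beats it by a factor greater than three. As the number of null points grows, the mean influence tends to that of a null point. This proves the last claim of the theorem.

*The exact rule.* Adding a candidate $z\ne z_{n+1}$ gives a model $\theta'$ with
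$$\theta'-\theta_{n+1}=-(S_n+A_z)^{-1}\Delta,\qquad\Delta=\nabla\ell(z,\theta_{n+1})-\nabla\ell(z_{n+1},\theta_{n+1}).$$
We claim that for some $\mu>0$,
$$w^\top\Delta\le-\mu\qquad\text{and}\qquad\|\Delta\|\le6\kappa n\mu/\alpha .\tag{6}$$

For $z=z_i$ with $i>n+1$, take $\mu=\eta_{n+1}-\eta_i$. Then
$$\Delta=(f_{n+1}-f_i)A_ie+\eta_i(S_{i-1}-S_n)e-\mu S_ne ,$$
which gives the first inequality. The second follows from
$$(i-1-n)\eta_i\le f_{n+1}-f_i\le(n+1)\mu/\alpha .$$

For the null point, take $\mu=\eta_{n+1}/2$. Here $\Delta=f_{n+1}e-\eta_{n+1}S_ne$. Now (6) follows from (5) and $f_{n+1}=(n+1)\eta_{n+1}/\alpha$.

Finally, $\|(S_n+A_z)^{-1}-S_n^{-1}\|\le\kappa\alpha^2/(16n^2)$. Since $n\ge\kappa^2$, (6) gives
$$e^\top(\theta'-\theta_{n+1})\ge\mu\Big(1-\frac{6\alpha\kappa^2}{16n}\Big)>0 .$$
Hence $\|\theta'\|>f_{n+1}=\|\theta_{n+1}\|$. ∎

## D The Upper Bound

### D.1 Proof of Theorem 8

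Translate so that $\theta^\star=0$. Let $\bar H=\nabla^2R$ and $\|\theta\|_*^2=\theta^\top\bar H\theta$. Put $\rho_j=\|\theta_j\|_*$, so that $\mathcal E_j=\rho_j^2/2$. Let $\sigma_j$ be the largest influence of a remaining point at time $j$, and put $K=\frac32\kappa G^2$.

From any subsample, the exact rule does at least as well in one step as the influence rule. So Lemma 2 gives, for both rules,
$$\mathcal E_{j+1}\le\mathcal E_j-\sigma_j/j+K/j^2 .\tag{7}$$

*Step 1: two lower bounds on $\sigma_j$.* The gradients of the selected points at $\theta_j$ sum to zero. Averaging the influence over all remaining points therefore gives
$$\sigma_j\ge\frac N{N-j}\,v_j^\top H_jv_j\ge\max\big(\|v_j\|^2,\ \rho_j^2/\kappa\big).\tag{8}$$
For a later time $l$, the points $z_{j+1},\dots,z_l$ are still available at time $j$. Their gradients at $\theta_j$ sum to $S_l(\theta_j-\theta_l)$. Averaging over them gives
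$$\sigma_j\ge\frac l{l-j}\,v_j^\top H_l(\theta_j-\theta_l).\tag{9}$$

*Step 2: fast and slow times.* Let $\Phi_j=j\mathcal E_j$. We may assume $\Phi_n\ge2\kappa K>0$. Let $[n_0,n]$ be the longest interval of times, with $n_0\ge M$, on which $\Phi_j\ge2\kappa K$.

If $n_0=M$, then $\Phi_{n_0}\le MG^2/2$. Otherwise (7) gives $\Phi_{n_0}\le2(2\kappa+1)K$. In both cases $\Phi_{n_0}\le9\kappa^2MG^2$.

For $n_0\le j<n$ we have $K/j^2\le\mathcal E_j/(2\kappa j)$. So (7) and (8) give
$$\mathcal E_{j+1}\le\Big(1-\frac1{\kappa j}\Big)\mathcal E_j .\tag{10}$$
Call such a time $j$ *slow* if $\sigma_j<\frac34\rho_j^2$. If $j$ is not slow, (7) gives $\mathcal E_{j+1}\le(1-1/j)\mathcal E_j$, so $\Phi_{j+1}\le\Phi_j$. If $j$ is slow, (10) gives $\Phi_{j+1}\le(1+1/j)\Phi_j$. Hence
$$\Phi_n\le9\kappa^2MG^2\exp\Big(\sum_{j\text{ slow}}\frac1j\Big).\tag{11}$$

*Step 3: counting slow times.* For slow $j$, put $\hat\theta_j=\theta_j/\rho_j$ and $\hat v_j=v_j/\rho_j$. Then $\|\hat\theta_j\|_*=1$, and $\|\hat v_j\|\le1$ by (8). A unit ball can be covered by $(1+2/\varepsilon)^d$ balls of radius $\varepsilon$. So the slow times split into at most $9^d(69\kappa)^d=(621\kappa)^d$ classes, within each of which
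$$\|\hat\theta_j-\hat\theta_l\|_*\le\frac12,\qquad\|\hat v_j-\hat v_l\|\le\frac1{17\kappa}.$$

We claim that times $j<l$ in the same class satisfy $\rho_l>\rho_j/16$. Suppose instead that $q=\rho_l/\rho_j\le1/16$. Let $y=\hat\theta_j-q\hat\theta_l$, so that $\|y\|\le\|y\|_*\le17/16$. Since $H_l\hat v_l=\bar H\hat\theta_l$,
$$\hat v_j^\top H_ly=\hat\theta_l^\top\bar Hy+(\hat v_j-\hat v_l)^\top H_ly\ge\Big(\frac78-\frac1{16}\Big)-\frac1{16}=\frac34 .$$
By (9), $\sigma_j\ge\frac34\rho_j^2$. This contradicts the slowness of $j$.

Thus the excess loss falls by a factor less than 256 between the first and last times of a class. By (10), the sum of $1/j$ over the class is at most $\kappa\ln256+1\le7\kappa$. Summing over the classes and substituting in (11) proves the theorem. ∎

### D.2 Proof of Corollary 9

For large $\kappa$ and $d\ge4$, Theorem 8 gives $\ln\Gamma\le\kappa^{2d}$.

For the lower bound, apply Theorem 7 with $\alpha=\frac14$. Put $T_0=(10^{-9}\kappa/4)^{(d-3)/4}$ and $n=\lfloor M\exp T_0\rfloor$. Then
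$$\Gamma\ge\frac{n\mathcal E_n}{MG^2}\ge\frac{\sqrt{n/M}}{64\kappa^4}\ge\frac{\exp(T_0/2)}{91\kappa^4}.$$
Since $(d-3)/4\ge d/16$, this gives $\ln\Gamma\ge\kappa^{d/20}$ once $\kappa$ exceeds an absolute constant. ∎
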